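\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont}
\usepackage{stmaryrd}
\usepackage{hyperref}

\newcommand{\indic}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}

\title{Predictive information of linear fractional stable motions, \\ with application to the selective-memory regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

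\begin{document}

\maketitle

\begin{abstract}
We determine how much the past of a linear fractional stable motion (LFSM), observed at integer times, says about its next $n$ values. For a fractional Brownian motion, the mutual information between the two is of order $\ln n$. For an LFSM with any stability parameter $\alpha\in(0,2)$ and any Hurst exponent $H\neq1/\alpha$, we prove that it is equivalent to $\gamma^2(\ln n)^3/(6\pi^2)$, where $\gamma=\min(1/\alpha,1+H)-1/2$. This is an infinite-variance counterpart of the Fisher-Hartwig formula, and it cannot be read from the codifference. We also compute the share of this information that is carried by the largest past jumps. A polynomially sparse set of them carries asymptotically all of it if and only if $\alpha<1/(1+H)$. We thus obtain a rigorous form, with an exact boundary, of the fourth regime of serial dependence that Garcin, Sawaya, and Valade suggested on the basis of simulations.
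\end{abstract}

\section{Introduction}

The prediction of a fractional Brownian motion (fBm) is well understood. The best predictor is linear, it is computed from the covariance~\cite{NP,Garcin2022}, and one knows exactly how fast it improves with the number of lags~\cite{CK}. The linear fractional stable motion (LFSM) is obtained by feeding the same moving average with a symmetric $\alpha$-stable noise~\cite{SamTaq}. Its conditional distributions are not explicit, and the literature on its dependence and prediction mostly deals with pairwise measures~\cite{ALT} or with linear predictors~\cite{CHW,KSS}.

Garcin, Sawaya, and Valade have recently built a linear predictor of the LFSM from its codifference~\cite{GSV}. Their work raises two questions. First, they stress that the codifference retains only a part of the dependence. How much, then, does the observed past really say about the future? Second, their simulated hit ratios lead them to suggest that, for small $\alpha$, persistence, independence, and antipersistence are joined by a fourth regime, in which a few large past events control the memory. Is this a property of the process itself, and where does this regime begin?

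Both questions call for a measure of memory that needs no moments and favours no predictor. We use the mutual information between the past and the next $n$ observations, known as predictive information or excess entropy~\cite{BNT,CF}. Its divergence has been proposed as a definition of long memory~\cite{Li,DX,FR}. For Gaussian sequences, it is the second term in the expansion of a Toeplitz log-determinant, and a power singularity of the spectral density makes it grow like $\ln n$, by the Fisher-Hartwig formula~\cite{DIK,CK}. Outside the Gaussian case, there are entropy bounds on the prediction error of moving averages~\cite{Kanter} and growth rates for specially designed processes~\cite{Debowski}. We are not aware of any result on the growth of the predictive information of a non-Gaussian LFSM.

In this article, we answer both questions for all the values of the parameters. We prove that the predictive information grows like $(\ln n)^3$ and we find the constant. We then compute the share of it that is obtained from the largest past jumps alone, when about $t^a$ of them are retained in the last $t$ units of time. The constant and the share both undergo a transition on the curve $\alpha=1/(1+H)$. Below this curve, and only there, an exponent $a<1$ is enough to obtain the whole information.

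The closest non-Gaussian result we know of is in continuous time. Answering a question of Norros and Saksman~\cite{NS}, Zhao shows that an interval of observation of a fractional L\'evy process with finite activity reveals its history of jumps, so that two intervals share an infinite information~\cite[Theorem 20.23]{Zhao}. The smoothness of the influence of past jumps is essential for us too. But our observations are discrete and each time step contains infinitely many jumps, so the information is finite and the problem is to evaluate it. We also borrow three older ideas: the computation of the $\eps$-entropy of analytic functions~\cite{KT}, the approximate sparsity of heavy-tailed noise~\cite{AUM}, and the stable recovery of sparse measures~\cite{Donoho}.

Section~\ref{sec:model} defines the model and the predictive information. Section~\ref{sec:main} states the main theorems and their consequences for forecasting. Section~\ref{sec:tools} presents the two estimates on which they rest, and Section~\ref{sec:conclusion} lists what remains open. The proofs are gathered in the appendices.

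\section{Model description: preliminaries on the LFSM and on its memory}\label{sec:model}

We first fix the notation for the process and its jumps. We then introduce the predictive information and recall its value in the Gaussian case.

\subsection{The LFSM and its large jumps}

Throughout the article, $\alpha\in(0,2)$, $H\in(0,1)$, and
$$\kappa=H-\frac1\alpha\neq0.$$
Since $\kappa<1/2$, it is not a nonnegative integer. Let $L$ be a symmetric $\alpha$-stable L\'evy motion on $\R$, normalized so that $\int f\,dL$ has scale parameter $\|f\|_\alpha=(\int|f|^\alpha)^{1/\alpha}$, that is $\E\exp(i\int f\,dL)=\exp(-\|f\|_\alpha^\alpha)$. With $x_+^\kappa=0$ for $x\leq0$, the LFSM is
$$X_t=\int_\R\left[(t-s)_+^\kappa-(-s)_+^\kappa\right]dL(s).$$
For $t>0$, it is the sum of two independent terms,
\begin{equation}\label{eq:RF}
R_t=\int_{-\infty}^0\left[(t-s)^\kappa-(-s)^\kappa\right]dL(s),\qquad F_t=\int_0^t(t-s)^\kappa\,dL(s).
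\end{equation}
The first one is the forecast of an oracle who knows the $\sigma$-field $\cL$ generated by the increments of $L$ on $(-\infty,0]$. The second one is the effect of the future noise.

The times $s$ and sizes $z$ of the jumps of $L$ form a Poisson process of intensity $c_\alpha|z|^{-1-\alpha}\,ds\,dz$, with $c_\alpha>0$. For $a\in(0,1]$, we say that a jump is \emph{$a$-large} if
$$s<0\qquad\text{and}\qquad|z|>|s|^{(1-a)/\alpha}.$$
The mean number of $a$-large jumps in $[-t,0)$ is $2c_\alpha t^a/(a\alpha)$. We write $\cJ_a$ for the $\sigma$-field generated by their times and sizes. By convention, no jump is $0$-large and $\cJ_0$ is trivial.

\subsection{Predictive information}\label{sec:info}

The mutual information $I(U;V)$ is the Kullback-Leibler divergence between the joint distribution of $(U,V)$ and the product of its marginals. We use its conditional version, the chain rule, and the data-processing inequality in their general form~\cite{Gray}. Let $\bX_{i,j}$ be the family of the $X_t$ at the integers $t$ between $i$ and $j$. The predictive information is
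$$\cI_n=I(\bX_{-\infty,0};\bX_{1,n}).$$
Since $X_0=0$, one can replace $X_t$ by its increments $Y_t=X_t-X_{t-1}$ in this definition. The increments being stationary, the chain rule gives
\begin{equation}\label{eq:chain}
\cI_n=\sum_{i=0}^{n-1}\Delta_i,\qquad\Delta_i=I\left(Y_1;\bY_{-\infty,0}\,\middle|\,\bY_{1-i,0}\right),
\end{equation}
and shows that $\Delta_i$ is nonincreasing. The number $\Delta_i$ is the loss in expected logarithmic score of the best density forecast based on $i$ lags, compared with the best one based on the whole past. In terms of the differential entropy $\mathsf h$, equation~\eqref{eq:chain} reads
\begin{equation}\label{eq:block}
\mathsf h(X_1,\dots,X_n)=n\,\mathsf h(Y_1|\bY_{-\infty,0})+\cI_n.
\end{equation}
All these terms are finite, because the conditional entropy of $Y_1$ given any set of lags lies between $\mathsf h(F_1)$ and $\mathsf h(X_1)$.

For an fBm, $\Delta_i=\frac12\ln(\sigma_i^2/\sigma_\infty^2)$, where $\sigma_i^2$ is the mean-square prediction error with $i$ lags. One has $\sigma_i^2/\sigma_\infty^2=1+(H-1/2)^2/i+O(i^{-2})$~\cite[Corollary 2.4]{CK}, so that
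\begin{equation}\label{eq:fbm}
\cI_n^{\text{fBm}}=\frac12\left(H-\frac12\right)^2\ln n+O(1).
\end{equation}

The codifference of $X_t$ and $X_s$ is $K^\alpha(|t|^{\alpha H}+|s|^{\alpha H}-|t-s|^{\alpha H})$, where $K$ is the scale parameter of $X_1$~\cite{GSV}. It has the same form as the covariance of an fBm, and it is compatible with the same order of growth.

\begin{pro}\label{pro:codiff}
There exists a symmetric $\alpha$-stable, $H$-selfsimilar process with stationary increments whose codifference is that of the LFSM and whose predictive information is $O(\ln n)$.
\end{pro}

Appendix~\ref{app:codiff} checks this on the classical sub-Gaussian example.

\section{Predictive information of the LFSM}\label{sec:main}

We successively give the growth of $\cI_n$, the share of it which is due to large jumps, and the consequences for forecasts with finitely many lags. The results involve the exponents
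$$\beta=\frac1\alpha-\frac12,\qquad\gamma=\min\left(\frac1\alpha-\frac12,\ H+\frac12\right).$$

\subsection{Growth of the information}

\begin{thm}\label{thm:main}
Let $\alpha\in(0,2)$ and $H\in(0,1)$, with $H\neq1/\alpha$. As $n\to\infty$,
$$\cI_n\sim\frac{\gamma^2}{6\pi^2}(\ln n)^3.$$
The same equivalent holds for $I(\bX_{-n,0};\bX_{1,n})$ and for $I(\cL;\bX_{1,n})$.
\end{thm}

The proof is given in Appendix~\ref{app:main}.

With equation~\eqref{eq:block}, Theorem~\ref{thm:main} gives the second term in the entropy of $n$ observations of an LFSM, as the Fisher-Hartwig formula does for Gaussian sequences. The result differs from equation~\eqref{eq:fbm} in two ways. The order of growth is larger, which the codifference does not reveal, by Proposition~\ref{pro:codiff}. Moreover, as long as $\kappa\geq-1$, the constant depends on $\alpha$ only. At first order, a persistent and an antipersistent LFSM with the same $\alpha\geq1$ thus have the same amount of memory, however close $H$ is to $1/\alpha$, whereas $\cI_n=0$ when $H=1/\alpha$. The last statement of the theorem means that $n$ discrete observations of the past are, at this order, as informative as the entire past of the noise in continuous time.

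\subsection{The selective-memory regime}

We now compare a forecaster who sees the past observations with one who is only told the $a$-large jumps.

\begin{thm}\label{thm:select}
Under the assumptions of Theorem~\ref{thm:main}, let
$$a_\star=\frac\gamma\beta=\min\left(1,\frac{\alpha(1+2H)}{2-\alpha}\right).$$
For every $a\in(0,1]$,
$$\lim_{n\to\infty}\frac{I(\cJ_a;\bX_{1,n})}{\cI_n}=1-\left(1-\frac a{a_\star}\right)_+^2$$
and
$$\lim_{n\to\infty}\frac{I(\bX_{-\infty,0};\bX_{1,n}\,|\,\cJ_a)}{\cI_n}=\left(1-\frac a{a_\star}\right)_+^2.$$
In particular, there exists $a<1$ such that $I(\cJ_a;\bX_{1,n})\sim\cI_n$ if and only if $\alpha<1/(1+H)$.
\end{thm}

Appendix~\ref{app:main} proves this theorem together with the previous one.

We say that the memory is \emph{selective} when $a_\star<1$. In this case, a set of jumps of polynomially vanishing density carries asymptotically all the information, and the past observations add a negligible share to it. When $a_\star=1$, large jumps still matter, but each $a<1$ leaves out the share $(1-a)^2$. Table~\ref{tab:regimes} displays the resulting classification. For example, when $H=0.8$, which is the value used for the hit ratios of~\cite{GSV}, the memory is selective for $\alpha<5/9$, and $a_\star=0.65$ at $\alpha=0.4$.

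\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
regime & $\kappa=H-1/\alpha$ & $\lim6\pi^2\cI_n/(\ln n)^3$ & $a_\star$ \\
\hline
persistence & $\kappa>0$ & $(1/\alpha-1/2)^2$ & 1 \\
independence & $\kappa=0$ & 0 & -- \\
antipersistence & $-1\leq\kappa<0$ & $(1/\alpha-1/2)^2$ & 1 \\
selective memory & $\kappa<-1$ & $(H+1/2)^2$ & $\frac{\alpha(1+2H)}{2-\alpha}<1$ \\
\hline
\end{tabular}
\caption{The four regimes of the LFSM.}
\label{tab:regimes}
\end{table}

This boundary is a property of the sampled process and of its noise. We do not claim that it is also the place where the hit ratio of the particular predictor of~\cite{GSV} crosses $50\%$.

\subsection{Quality of forecasts with finitely many lags}

Since $\Delta_i$ is nonincreasing, $n\Delta_n/2\leq\cI_n-\cI_{\lfloor n/2\rfloor}$. Theorem~\ref{thm:main} and equation~\eqref{eq:chain} therefore give
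\begin{equation}\label{eq:Delta}
\Delta_n=o\left(\frac{(\ln n)^3}n\right),\qquad\liminf_{n\to\infty}\frac{n\Delta_n}{(\ln n)^2}\leq\frac{\gamma^2}{2\pi^2}\leq\limsup_{n\to\infty}\frac{n\Delta_n}{(\ln n)^2}.
\end{equation}
The Gaussian bound $\Delta_n=O(1/n)$ thus fails for every $\alpha<2$, but by logarithmic factors only.

This has a consequence for hit ratios. The best hit ratio with $n$ lags is $\varrho_n=\E\max(p_n,1-p_n)$, where $p_n=\PP(Y_1>0|\bY_{1-n,0})$. The inequalities of Pinsker and Jensen give
$$0\leq\varrho_\infty-\varrho_n\leq\E|p_\infty-p_n|\leq\sqrt{\Delta_n/2}=o\left(n^{-1/2}(\ln n)^{3/2}\right).$$
Even in the selective regime, an optimal nonlinear forecast of the next sign loses little by ignoring the large events that lie outside a long window.

\section{Detecting the past in discrete observations}\label{sec:tools}

In equation~\eqref{eq:RF}, the past acts on the future as a smooth signal $R$ added to the noise $F$. The theorems come from identifying the smallest smooth signal that can be detected in $F$. The relevant exponent is
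\begin{equation}\label{eq:rho}
\rho=(1+\kappa)_+\in[0,3/2),\qquad\text{for which}\qquad\gamma=H+\frac12-\rho.
\end{equation}

\subsection{Signals that cannot be detected}

Let $\nabla^\rho$ be the causal filter with generating function $(1-z)^\rho$. We apply it to vectors $(r_1,\dots,r_n)$ by setting $r_t=0$ for $t\leq0$.

\begin{pro}\label{pro:fisher}
There is a constant $C$, depending only on $\alpha$ and $H$, such that, for every $n$ and every random vector $r\in\R^n$ independent of $F=(F_1,\dots,F_n)$,
$$I(r;r+F)\leq C\,\E\sum_{t=1}^n(\nabla^\rho r)_t^2.$$
\end{pro}

Appendix~\ref{app:fisher} contains the proof. A smooth signal of duration $t$ is thus invisible when its height is much smaller than $t^{\rho-1/2}$. The positive part in the definition of $\rho$ is the origin of the fourth regime. When $\kappa<-1$, the kernel is summable at infinity, and the main obstacle to detection is no longer the accumulated noise but the noise that arrives just before each observation.

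\subsection{Reconstruction of the noise}

The above threshold is far below the order $t^H$ of $F_t$. It can nevertheless be approached, because a nonlinear statistic can estimate $F$ and remove it. To state this, we write once and for all
$$x_+^\kappa=v(x)+\tilde v(x),$$
where $\tilde v$ is infinitely differentiable on $\R$, vanishes for $x\leq1/2$, and equals $x^\kappa$ for $x\geq1$. Thus $v$ vanishes outside $(0,1)$. Let $\|\phi\|_{C^k}=\max_{j\leq k}\sup|\phi^{(j)}|$. A \emph{packet} of order $k$ at $t\in\Z$, of size at most $\sigma$, is a function
$$f(s)=\phi(s)+c\,v(t-s),$$
where $\phi\in C^k(\R)$ is supported in $[t-1,t+1]$ and $\|\phi\|_{C^k}+|c|\leq\sigma$.

\begin{pro}\label{pro:recons}
For every $\eps\in(0,1)$, there exist integers $k,n_0$ and a number $\eta>0$ with the following property. Let $n\geq n_0$ and $S\subset\llbracket-n,n\rrbracket$. For each $t\in S$, let $f_t$ be a packet of order $k$ at $t$, of size at most $\sigma_t$. Then there is an estimator $\widehat V$, which is a function of the observations $X_u$ at the integers $u$ with $\dist(u,S)\leq n^\eps$ and of auxiliary variables independent of $L$, such that
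$$\PP\left(\Big|\widehat V-\sum_{t\in S}\int f_t\,dL\Big|>n^\eps\Big(\sum_{t\in S}\sigma_t^2\Big)^{1/2}\right)\leq n^{-\eta}.$$
\end{pro}

The estimator is constructed in Appendix~\ref{app:recons}, as a sum of conditional medians computed in short windows. For instance, a smoothed increment of $L$ over $n$ steps, which is of order $n^{1/\alpha}$, is recovered with an error of order $n^{1/2+\eps}$.

\subsection{Origin of the constant}

The following count is only a guide to Appendix~\ref{app:main}. At time $t=e^y$, the signal $R$ is of order $t^H$, which exceeds the detection threshold $t^{\rho-1/2}$ by the factor $e^{\gamma y}$. Its Lamperti transform $e^{-Hy}R_{e^y}$~\cite{Lamperti} is a stationary moving average whose kernel is holomorphic in a strip of half-width $\pi$. The frequency $\xi$ is therefore damped by about $e^{-\pi|\xi|}$, and the corresponding component transmits the information $(\gamma y-\pi|\xi|)_+$. With one component per area $2\pi$ of the time-frequency plane, the total is
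$$\frac1{2\pi}\int_0^{\ln n}\int_\R(\gamma y-\pi|\xi|)_+\,d\xi\,dy=\frac{\gamma^2}{6\pi^2}(\ln n)^3.$$
Removing the $a$-large jumps divides the variations of the signal by $e^{a\beta y}$, which replaces $\gamma$ by $(\gamma-a\beta)_+$.

\section{Conclusion}\label{sec:conclusion}

The past of an LFSM with dependent increments and its next $n$ observations share an information equivalent to $\gamma^2(\ln n)^3/(6\pi^2)$. This is of a larger order than for any fBm, and than for another stable process with the same codifference. The curve $\alpha=1/(1+H)$ separates the parameters for which the constant depends on the tails only from those for which it depends on the Hurst exponent only. It is also the exact boundary of a regime in which a polynomially sparse set of large jumps carries the whole memory.

Two questions remain open. Equation~\eqref{eq:Delta} suggests that $\Delta_n\sim\gamma^2(\ln n)^2/(2\pi^2n)$, but we have only proved the summed form of this statement. We also have no second-order term. Such a term would be needed for volatility data, for which the estimates of $\alpha$ in~\cite{GSV} are close to 2: when $\alpha=1.8$, the constant of Theorem~\ref{thm:main} is about $5\times10^{-5}$, so the leading term should not be used as an approximation at usual sample sizes.

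\appendix

\section{Proof of Proposition~\ref{pro:codiff}}\label{app:codiff}

In all the appendices, $C$ and $c$ are positive constants that may change from line to line and never depend on $n$.

\begin{proof}
Let $B$ be a standard fBm and $A$ an independent positive variable with $\E e^{-\lambda A}=\exp(-(2\lambda)^{\alpha/2})$. The process $X'_t=K\sqrt A\,B_t$ is symmetric $\alpha$-stable and $H$-selfsimilar, with stationary increments. The scale parameter of $X'_t-X'_s$ is $K|t-s|^H$, so $X'$ has the codifference of $X$.

By the chain rule, its predictive information is at most $I(A;\bX'_{1,n})+\cI_n^{\text{fBm}}$. A sufficient statistic for $A$ is of the form $AQ_n$, where $nQ_n$ is an independent chi-squared variable with $n$ degrees of freedom. Hence
$$I(A;\bX'_{1,n})=\mathsf h(\ln A+\ln Q_n)-\mathsf h(\ln Q_n)\leq C+\frac12\ln n,$$
because $\ln A+\ln Q_n$ has a bounded variance and the density of $\ln Q_n$ is at most $C\sqrt n$, by Stirling's formula. Equation~\eqref{eq:fbm} ends the proof.
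\end{proof}

\section{Proof of Proposition~\ref{pro:fisher}}\label{app:fisher}

\begin{proof}
\emph{Step 1: Gaussian representation.} Let $A$ be a subordinator independent of $r$, with $\E e^{-\lambda A_1}=\exp(-(2\lambda)^{\alpha/2})$. We have $\E\exp(-\frac12\int f^2dA)=\exp(-\|f\|_\alpha^\alpha)$. We may therefore assume that, given $(A,r)$, the vector $F$ is centered Gaussian with covariance $\Sigma_{tt'}=\int_0^n(t-s)_+^\kappa(t'-s)_+^\kappa\,dA(s)$.

Call \emph{response} of a function $u\in L^2(dA)$ the vector with components $\int_0^n(t-s)_+^\kappa u(s)\,dA(s)$, for $t\in\llbracket1,n\rrbracket$. If $r$ is the response of $u$, the Cauchy-Schwarz inequality gives $(\lambda'r)^2\leq\lambda'\Sigma\lambda\int u^2dA$ for all $\lambda\in\R^n$. We shall see that every vector is a response. Thus $\Sigma$ is invertible and $r'\Sigma^{-1}r\leq\int u^2dA$. Using the independence of $r$ and $A$, then comparing $\mathcal N(r,\Sigma)$ with the reference distribution $\mathcal N(0,\Sigma)$, we get
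\begin{equation}\label{eq:CM}
I(r;r+F)\leq I(r;r+F\,|\,A)\leq\frac12\E\left[r'\Sigma^{-1}r\right]\leq\frac12\E\int u^2dA.
\end{equation}

\emph{Step 2: functions supported in one time step.} Let $\eta\in(0,1/6)$. For $j\in\llbracket1,n\rrbracket$ and $i\in\{1,2,3\}$, let $J_{j,i}=\{j-\eta x:x\in[2i-1,2i]\}$ and let $A(J_{j,i})>0$ be the increment of $A$ on this interval. Consider
$$u=\sum_{i=1}^3c_i\frac{\indic_{J_{j,i}}}{A(J_{j,i})},$$
and let $\mu$ be the image of the measure $u\,dA$ under $s\mapsto x=(j-s)/\eta$.

The linear map from $(c_1,c_2,c_3)$ to the three moments $(\int d\mu,\int x\,d\mu,\int x^\kappa d\mu)$ has bounded entries. By multilinearity, its determinant is an average of determinants with rows $(1,x_i,x_i^\kappa)$, where $x_i\in[2i-1,2i]$. Each of them is a Vandermonde determinant multiplied by a second divided difference of $x^\kappa$. It thus has the sign of $\kappa(\kappa-1)$ and is bounded away from 0. We can therefore prescribe the three moments, with $\max|c_i|$ at most a constant times their largest absolute value. This constant is deterministic and independent of $\eta$ and $j$.

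The response of $u$ is 0 before time $j$ and $\eta^\kappa\int x^\kappa d\mu$ at time $j$. At time $j+q$, with $q\geq1$, it is
\begin{equation}\label{eq:taylor}
\int(q+\eta x)^\kappa d\mu=q^\kappa\int d\mu+\kappa\eta q^{\kappa-1}\int x\,d\mu+O\left(\eta^2q^{\kappa-2}\max|c_i|\right).
\end{equation}
Note that $q^{\kappa-2}$ is summable.

First choose the moments $(0,0,\eta^{-\kappa})$, and let $P$ be the matrix whose $j$-th column is the corresponding response. It is lower triangular, with $P_{jj}=1$ and $|P_{j+q,j}|\leq C\eta^{2-\kappa}q^{\kappa-2}$. We fix $\eta$ so small that the sum of these bounds over $q\geq1$ is at most $1/2$. Say that a random lower triangular matrix $M$ is \emph{dominated} if $|M_{tj}|\leq e_{t-j}$ for a summable deterministic sequence $e$ independent of $n$. Products of dominated matrices are dominated, and the Neumann series shows that $P^{-1}$ is dominated.

If $\rho>0$, the coefficients of the filter $\nabla^{-\rho}$ are
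$$\frac{\Gamma(q+\rho)}{\Gamma(\rho)\,q!}=b_0q^\kappa+b_1q^{\kappa-1}+O(q^{\kappa-2})$$
for some constants $b_0,b_1$. Choose now the moments $(b_0,b_1/(\kappa\eta),0)$. By equation~\eqref{eq:taylor}, the matrix of the responses is $\widetilde P=\nabla^{-\rho}+E$, with $E$ dominated. If $\rho=0$, the same is true with $\widetilde P=P$.

\emph{Step 3: conclusion.} Let $y=\nabla^\rho r$ and $z=-P^{-1}Ey$, so that $r=\widetilde Py+Pz$. We have $|z|\leq e*|y|$ componentwise, with $e$ deterministic and summable. Therefore $r$ is the response of a function $u$ such that
$$\int u^2dA\leq C\sum_{j=1}^n\left(y_j^2+(e*|y|)_j^2\right)\sum_{i=1}^3\frac1{A(J_{j,i})}.$$
The vector $y$ is independent of $A$, and $\E[1/A(J_{j,i})]=\int_0^\infty\exp(-\eta(2\lambda)^{\alpha/2})\,d\lambda$ is finite. Young's inequality and equation~\eqref{eq:CM} give the result.
\end{proof}

\section{Proof of Proposition~\ref{pro:recons}}\label{app:recons}

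For an integer $N\geq1$, let $g(x)=\sum_{i=0}^N(-1)^i\binom Ni(x-i)_+^\kappa$, so that
$$(\nabla^NX)_u=\int g(u-s)\,dL(s).$$
The function $g$ vanishes on $(-\infty,0]$ and is smooth on $(N,\infty)$. For every $j\geq0$, as $x\to\infty$,
\begin{equation}\label{eq:gj}
g^{(j)}(x)\sim\kappa(\kappa-1)\cdots(\kappa-N-j+1)\,x^{\kappa-N-j},
\end{equation}
with a nonzero constant. We first show that these differences control any bounded number of jumps, without any condition of separation between the jumps.

\begin{lem}\label{lem:sparse}
Let $N,k\geq1$. There is a constant $C_0$ such that, for every signed measure $\mu$ carried by at most $k$ points and every packet $f$ of order $k$ and size at most 1,
$$\Big|\int f\,d\mu\Big|\leq C_0\max\left\{|g*\mu(u)|:u\in\Z,\ \dist(u,\supp\mu)\leq C_0\right\}.$$
\end{lem}

\begin{proof}
Let $\mathcal M_r(\mu)$ be the above maximum with $r$ in place of $C_0$, and let $|\mu|_*=\sup\{|\int\phi\,d\mu|:\|\phi\|_{C^k}\leq1\}$.

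\emph{Smooth part.} We claim that $|\mu|_*\leq C\mathcal M_C(\mu)$ for some $C$. Otherwise, there are measures $\mu_i$ with at most $k$ atoms, $|\mu_i|_*=1$, and $\mathcal M_i(\mu_i)\leq1/i$. Along a subsequence, the number of atoms is constant and their mutual distances converge in $[0,\infty]$. The atoms then form at most $k$ clusters of bounded diameter, whose mutual distances tend to infinity. Let $\nu$ be the restriction of $\mu_i$ to a cluster and $U$ the $1$-neighbourhood of the convex hull of this cluster. Multiplying test functions by a cutoff, we get, for large $i$,
\begin{equation}\label{eq:cluster}
\Big|\int\phi\,d\nu\Big|\leq C\|\phi\|_{C^k(U)}.
\end{equation}

One of the clusters, say $\nu_i$, satisfies $|\nu_i|_*\geq1/k$. After translating $\mu_i$ by an integer, this cluster lies in a fixed bounded interval. By equation~\eqref{eq:cluster}, we may assume that $\int s^jd\nu_i$ has a finite limit $\lambda_j$ for each $j<k$. These limits are not all zero. Indeed, the polynomial that interpolates $\phi$ at the atoms of $\nu_i$ has degree less than $k$, and Newton's formula bounds its coefficients by $C\|\phi\|_{C^k}$, whatever the distances between the atoms. Hence $|\nu_i|_*\leq C\max_{j<k}|\int s^jd\nu_i|$.

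Fix a large integer $u$ and let $i\to\infty$. Then $g*\mu_i(u)\to0$. The contributions of the other clusters to $g*\mu_i(u)$ also tend to 0, by equations~\eqref{eq:gj} and~\eqref{eq:cluster} and because $g$ vanishes on negative numbers. So $g*\nu_i(u)\to0$. The Taylor remainder
$$s\longmapsto g(u-s)-\sum_{j<k}\frac{(-s)^j}{j!}g^{(j)}(u)$$
has a $C^k$ norm $O(u^{\kappa-N-k})$ on any fixed bounded interval. Equation~\eqref{eq:cluster} thus gives
$$\sum_{j<k}\frac{(-1)^j}{j!}\lambda_jg^{(j)}(u)=O(u^{\kappa-N-k})$$
as $u\to\infty$. Considering the smallest $j$ with $\lambda_j\neq0$, this contradicts equation~\eqref{eq:gj}. The claim follows, and we may take $C\geq N+1$ in it.

\emph{Singular part.} Let $V_u=v*\mu(u)$, for $u\in\Z$. This sequence has at most $k$ nonzero terms. Its difference
$$(\nabla^NV)_u=g*\mu(u)-(\nabla^N\tilde v)*\mu(u)$$
vanishes when $\dist(u,\supp\mu)>N+1$. Since $\nabla^N\tilde v$ has a finite $C^k$ norm, the claim gives $\|\nabla^NV\|_\infty\leq C'\mathcal M_C(\mu)$. Next, $\nabla^jV$ has at most $k(j+1)$ nonzero terms, so that
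$$\|\nabla^{j-1}V\|_\infty\leq\|\nabla^jV\|_1\leq k(j+1)\|\nabla^jV\|_\infty.$$
By induction, $\|V\|_\infty\leq C''\mathcal M_C(\mu)$. Finally, $|\int f\,d\mu|\leq|\mu|_*+\|V\|_\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:recons}]
Set
$$\eta=\frac\eps{6+4/\alpha},\qquad m=\lfloor n^{2\eta}\rfloor,\qquad\tau=m^{2/\alpha},$$
so that $m^3\tau\leq n^\eps$. Fix $N$ with $2\eta(N-1)\geq5/\alpha$ and an even $k$ with $\eta k\geq3$. Below, the constants and the required lower bounds on $n$ depend only on $\alpha$, $H$, and $\eps$. We may assume that every $\sigma_t$ is positive.

\emph{Step 1: local estimators.} Let $\bar g=g\indic_{[0,m]}$, let the variables $\upsilon_u$ be uniform on $[-1,1]$, independent of each other and of $L$, and define
$$W_u=\int\bar g(u-s)\,dL(s)+\upsilon_u,\qquad\mathbf W_t=(W_u)_{|u-t|\leq m},\qquad Z_t=\frac1{\sigma_t}\int f_t\,dL.$$
The $W_u$ are not observed, which we shall correct in Step 4. Let $\widehat Z_t$ be the midpoint of the interval of conditional medians of $Z_t$ given $\mathbf W_t$, and let $e_t=Z_t-\widehat Z_t$. The distribution of $(Z_t,\mathbf W_t)$ is symmetric, hence so is that of $e_t$. Moreover, $e_t$ depends only on the increments of $L$ in $I_t=[t-2m,t+m]$ and on the $\upsilon_u$ with $|u-t|\leq m$. So $e_t$ and $e_{t'}$ are independent when $|t-t'|>3m$.

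\emph{Step 2: the local errors are small.} We show that
\begin{equation}\label{eq:local}
\PP(|e_t|>m^2\tau)\leq Cn^{-3}.
\end{equation}
Let $\varpi(s)=1+(\lceil s\rceil-s)_+^\kappa$. Since $\alpha\kappa>-1$, we have $\int_{I_t}\varpi^\alpha\leq Cm$. The function $f_t/\sigma_t$ and the functions $\bar g(u-\cdot)$, for integers $u$ with $|u-t|\leq m$, are supported in $I_t$ and bounded by $C\varpi$ in absolute value. Call a jump $(s,z)$ in $I_t$ \emph{exceptional} if $|z|\varpi(s)>\tau$. If $h$ is one of these $2m+2$ functions, let $\mathcal S(h)$ be $\int h\,dL$ minus the contribution of the exceptional jumps. The exponential formula for Poisson processes gives
\begin{align*}
\ln\E e^{\pm\mathcal S(h)/\tau}&=c_\alpha\int_{I_t}\int_{|z|\leq\tau/\varpi(s)}\left(\cosh\frac{h(s)z}\tau-1\right)\frac{dz\,ds}{|z|^{1+\alpha}}\\
&\leq C\tau^{-\alpha}\int_{I_t}\varpi^\alpha\leq\frac Cm.
\end{align*}
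The number of exceptional jumps is Poisson, also with a mean at most $C/m$. The mean number of jumps in $I_t$ with $|z|>n^{4/\alpha}$ is at most $Cmn^{-4}$. Hence, with probability at least $1-Cn^{-3}$:
\begin{enumerate}
\item[(i)] there are at most $k/2$ exceptional jumps, and they all satisfy $|z|\leq n^{4/\alpha}$;
\item[(ii)] $|\mathcal S(h)|\leq m\tau$ for each of the $2m+2$ functions $h$.
\end{enumerate}

Draw a second copy $(L',\upsilon')$ of $(L,\upsilon)$, conditionally independently given $\mathbf W_t$. The two copies have the same distribution and produce the same $\mathbf W_t$. Suppose that both satisfy (i) and (ii). Let $\mu$ be the sum of $z\delta_s$ over the exceptional jumps of $L$, minus the same sum for $L'$. It has at most $k$ atoms and a total variation at most $kn^{4/\alpha}$. By (ii),
$$\Big|Z_t-Z'_t-\frac1{\sigma_t}\int f_t\,d\mu\Big|\leq2m\tau,\qquad|\bar g*\mu(u)|\leq2m\tau+2\quad\text{for }|u-t|\leq m.$$

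Each of the intervals $[t-m,t-1]$ and $[t+1,t+m]$ contains an open interval of length $m'=(m-1)/(k+1)$ without any atom of $\mu$. Let $\mu_0$ be the restriction of $\mu$ to the closed interval between these two gaps, so that $\int f_t\,d\mu=\int f_t\,d\mu_0$. Let $u$ be an integer at distance at most $C_0$ from $\supp\mu_0$. For large $n$, we have $|u-t|\leq m$, and the difference $g*\mu_0(u)-\bar g*\mu(u)$ only involves values of $g$ on $[m'-C_0,\infty)$. By equation~\eqref{eq:gj} and the choice of $N$, its absolute value is at most $Cm^{\kappa-N}n^{4/\alpha}\leq1$. Lemma~\ref{lem:sparse}, applied to $\mu_0$, now gives $|Z_t-Z'_t|\leq Cm\tau\leq m^2\tau$.

We have proved that $\PP(|Z_t-Z'_t|>m^2\tau)\leq Cn^{-3}$. The symmetrization inequality for medians, applied conditionally on $\mathbf W_t$, gives $\PP(|e_t|>x)\leq2\PP(|Z_t-Z'_t|>x)$, and equation~\eqref{eq:local} follows.

\emph{Step 3: the local errors average out.} The variables $e_t\indic_{|e_t|\leq m^2\tau}$ are centered, by symmetry. By Step 1, the variance of $\sum_t\sigma_te_t\indic_{|e_t|\leq m^2\tau}$ is at most $(6m+1)m^4\tau^2\sum_t\sigma_t^2$. Chebyshev's inequality and equation~\eqref{eq:local} give
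$$\PP\left(\Big|\sum_{t\in S}\sigma_t\widehat Z_t-\sum_{t\in S}\int f_t\,dL\Big|>m^3\tau\Big(\sum_{t\in S}\sigma_t^2\Big)^{1/2}\right)\leq\frac7m+\frac C{n^2}.$$

\emph{Step 4: return to the observations.} Let $\widehat V$ be the statistic $\sum_t\sigma_t\widehat Z_t$, evaluated at $\widetilde W_u=(\nabla^NX)_u+\upsilon_u$ instead of $W_u$. It uses observations at distance at most $m+N\leq n^\eps$ from $S$. The variable $\widetilde W_u-W_u$ is a function of $L$ and is stable, with a scale parameter at most $Cm^{H-N}\leq Cn^{-5/\alpha}$. Translating a uniform variable on $[-1,1]$ by $x$ changes its distribution by at most $\min(1,|x|)\leq|x|^{\alpha/2}$ in total variation. Conditioning on $L$, we see that the total variation distance between the distributions of $(L,(W_u)_{|u|\leq2n})$ and $(L,(\widetilde W_u)_{|u|\leq2n})$ is at most
$$\sum_{|u|\leq2n}\E|\widetilde W_u-W_u|^{\alpha/2}\leq Cn^{-3/2}.$$
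The probability in the proposition is therefore at most $7/m+Cn^{-3/2}$, which is below $n^{-\eta}$ for large $n$.
\end{proof}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:select}}\label{app:main}

Fix $a\in[0,1]$ and set $\gamma_a=(\gamma-a\beta)_+$ and $\Lambda=\ln n$. We shall prove that
\begin{align}
\limsup_{n\to\infty}\Lambda^{-3}\,I(\cL;\bX_{1,n}\,|\,\cJ_a)&\leq\frac{\gamma_a^2}{6\pi^2},\label{eq:upper}\\
\liminf_{n\to\infty}\Lambda^{-3}\,I(\bX_{-n,0};\bX_{1,n}\,|\,\cJ_a)&\geq\frac{\gamma_a^2}{6\pi^2}.\label{eq:lower}
\end{align}
The past observations are $\cL$-measurable, so $I(\bX_{-\infty,0};\bX_{1,n}|\cJ_a)$ lies between these two conditional informations. Divided by $\Lambda^3$, all three then converge to $\gamma_a^2/(6\pi^2)$. The case $a=0$ is Theorem~\ref{thm:main}. The case $a>0$ gives the second limit of Theorem~\ref{thm:select}. The first limit follows from the chain rule
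$$I(\cJ_a;\bX_{1,n})=I(\cL;\bX_{1,n})-I(\cL;\bX_{1,n}\,|\,\cJ_a).$$

\subsection{Notation and preliminary estimates}

We set $T=\Lambda^{3/4}$, $D=\Lambda^{2/3}$, and $T'=T+4D$, and we write $G$ for the standard Gaussian density. A quantity is \emph{negligible} if it is $O(n^{-q})$ for every $q$. Thus $e^{CT}=n^{o(1)}$, while $e^{-cD^2}$ is negligible. All such estimates are uniform in the blocks, frequencies, and times introduced below. They may depend on fixed parameters, such as $\eps$, $\theta$, or the order of a derivative.

For $h\in L^\alpha(0,\infty)$, let $\langle h\rangle=\int_{-\infty}^0h(-s)\,dL(s)$, and let $\langle h\rangle^\circ$ be the same integral after removal of the $a$-large jumps. The variables $\langle h\rangle^\circ$ are symmetric and jointly independent of $\cJ_a$, whereas $\langle h\rangle-\langle h\rangle^\circ$ is symmetric and $\cJ_a$-measurable. For $a>0$,
\begin{equation}\label{eq:cf}
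-\ln\E e^{i\langle h\rangle^\circ}=c_\alpha\int_0^\infty\int_{|z|\leq s^{(1-a)/\alpha}}\left(1-\cos(h(s)z)\right)\frac{dz\,ds}{|z|^{1+\alpha}}.
\end{equation}

We measure the magnitude of a variable by $\mathsf m(V)=(\E|V|^{\alpha/2})^{2/\alpha}$. By symmetry and independence, $\PP(|\langle h\rangle^\circ|>x)\leq2\PP(|\langle h\rangle|>x)$, so that $\mathsf m(\langle h\rangle^\circ)\leq C\|h\|_\alpha$. We need three other estimates.

First, for $\ell\geq1$, let $h_\ell(s)=\ell(\ell+s)^{\kappa-1}$. Then
\begin{equation}\label{eq:size}
|h|\leq h_\ell\quad\Longrightarrow\quad\mathsf m(\langle h\rangle^\circ)\leq C\ell^{H-a\beta}.
\end{equation}
For $a=0$, this follows from $\|h_\ell\|_\alpha=C\ell^H$. For $a>0$, the variance of $\langle h\rangle^\circ$ is at most $C\int_0^\infty h_\ell(s)^2s^{2(1-a)\beta}ds=C\ell^{2(H-a\beta)}$, the integral being finite because $H<1$.

Second, if $h(s)=s^{-1/\alpha}f(\ln s)$, then
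\begin{equation}\label{eq:cflow}
-\ln\E e^{i\langle h\rangle^\circ}\geq c\int_\R\min\left(e^{-2a\beta y}f(y)^2,|f(y)|^\alpha\right)dy.
\end{equation}
For $a=0$, the left-hand side is $\int|f|^\alpha$. For $a>0$, restrict the integral in equation~\eqref{eq:cf} to $|h(s)z|\leq1$, use $1-\cos x\geq x^2/3$ for $|x|\leq1$, and set $s=e^y$.

Third, let $[V]$ be the integer nearest to a real variable $V$ and let $\Ent$ denote the Shannon entropy. With $\mathsf m=\mathsf m(V)$,
\begin{equation}\label{eq:ent}
\Ent([V])\leq(\ln\mathsf m)_++C\min\left(1,\mathsf m^{\alpha/4}\right).
\end{equation}
Indeed, $|[V]|\leq2|V|$. If $\mathsf m\geq1$, Gibbs' inequality with the subprobability weights $\mathsf m/(3(\mathsf m+|j|)^2)$ bounds the entropy by $\ln(3\mathsf m)+2\E\ln(1+2|V|/\mathsf m)\leq\ln\mathsf m+C$. If $\mathsf m<1$, the event $\{[V]\neq0\}$ has a probability at most $(2\mathsf m)^{\alpha/2}$, so its indicator has an entropy at most $C\mathsf m^{\alpha/4}$. Gibbs' inequality with the weights $1/(4j^2)$, for $j\neq0$, bounds the remaining conditional entropy by $C\E|V|^{\alpha/2}$.

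\subsection{The upper bound}

\begin{proof}[Proof of equation~\eqref{eq:upper}]
For real $t>0$, let $R_t^\circ=\langle s\mapsto(t+s)^\kappa-s^\kappa\rangle^\circ$, and let $R^\circ=(R_1^\circ,\dots,R_n^\circ)$. Subtracting the contribution of the $a$-large jumps, we have
$$I(\cL;\bX_{1,n}\,|\,\cJ_a)=I(R^\circ;R^\circ+F).$$
We shall describe $R^\circ$ by a discrete variable, up to an error that cannot be detected in $F$. Fix $\eps\in(0,1)$ and $\theta\in(0,\pi)$.

\emph{Step 1: local Fourier expansions.} For integers $0\leq b\leq\Lambda/T$, let $y_b=bT$, $\ell_b=e^{y_b}$, and $B_b=[y_b-1,y_b+T+1]$. Let $\chi_b$ be smooth functions with values in $[0,1]$, supported in $B_b$, with uniformly bounded first and second derivatives, and with sum 1 on $[0,\Lambda]$.

Fix $b$ and write $\ell=\ell_b$. For $s>0$, the function
$$K_s(z)=(e^z+s)^\kappa-(\ell+s)^\kappa$$
is holomorphic for $|\operatorname{Im}z|<\pi$ and vanishes at $y_b$. If $|\operatorname{Im}z|\leq\theta$ and $x=\operatorname{Re}z$, then $|e^z+s|$ is comparable to $e^x+s$. Thus $|K_s'(z)|\leq Ce^{(2-\kappa)|x-y_b|}h_\ell(s)$, and
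$$|K_s(z)|\leq Ce^{C|x-y_b|}h_\ell(s).$$
Let $B'$ be the $D$-neighbourhood of $B_b$ and $w=G*\indic_{B'}$. This function is entire and satisfies $|w(z)|\leq C\exp(-\dist(x,B')^2/2)$ in the same strip. On $B_b$, the difference $1-w$ is negligible. Therefore, on $B_b$, the periodic function $\sum_{j\in\Z}(wK_s)(x+jT')$ differs from $K_s(x)$ by at most a negligible multiple of $h_\ell(s)$. Its Fourier coefficient at the frequency $\xi_l=2\pi l/T'$ is
$$c_{b,l}(s)=\frac1{T'}\int_\R w(x)K_s(x)e^{-i\xi_lx}dx.$$
Moving the line of integration to $\operatorname{Im}z=\pm\theta$, we get $|c_{b,l}(s)|\leq e^{CT}e^{-\theta|\xi_l|}h_\ell(s)$. The frequencies $|\xi_l|>\Lambda^{5/4}$ thus also contribute a negligible multiple of $h_\ell(s)$.

We integrate these expansions against the noise and set $Z_{b,l}=\langle c_{b,l}\rangle^\circ$. For $t\in\llbracket1,n\rrbracket$, we obtain
\begin{equation}\label{eq:expansion}
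R_t^\circ=\sum_b\chi_b(\ln t)\Big(R_{\ell_b}^\circ+\sum_{|\xi_l|\leq\Lambda^{5/4}}Z_{b,l}\,t^{i\xi_l}\Big)+e_t.
\end{equation}
Here $Z_{b,-l}=\overline{Z_{b,l}}$ and $\mathsf m(R_{\ell_b}^\circ)\leq Cn$. By equation~\eqref{eq:size}, $\mathsf m(e_t)$ is negligible and
$$\mathsf m(Z_{b,l})\leq n^{o(1)}e^{-\theta|\xi_l|}\ell_b^{H-a\beta}.$$

\emph{Step 2: quantization.} Let $\delta_b=n^{-\eps}\ell_b^{\rho-1/2}$. We round to the nearest multiple of $\delta_b$ the variables $R_{\ell_b}^\circ$ and $Z_{b,0}$, as well as the real and imaginary parts of $Z_{b,l}$ for $l>0$. We round each $e_t$ to the nearest multiple of $1/n$. Let $Q$ be the list of all the rounded values.

We bound $\Ent(Q)$ by the sum of the individual entropies and apply equation~\eqref{eq:ent}. The $e_t$ contribute $o(1)$ and the $R_{\ell_b}^\circ$ contribute $O(\Lambda^2)$. There remains one real variable for each pair $(b,l)$, with $l$ of either sign. There are $O(\Lambda^{9/4})$ such pairs, so the last term of equation~\eqref{eq:ent} contributes $o(\Lambda^3)$. By equation~\eqref{eq:rho}, for large $n$,
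$$\Ent(Q)\leq\sum_b\sum_{l\in\Z}\left(\gamma_ay_b+2\eps\Lambda-\theta|\xi_l|\right)_++o(\Lambda^3).$$
For $u\geq0$, we have $\sum_l(u-\theta|\xi_l|)_+\leq u+T'u^2/(2\pi\theta)$. Since $T'\sim T$, a Riemann sum gives
\begin{equation}\label{eq:entQ}
\limsup_{n\to\infty}\frac{\Ent(Q)}{\Lambda^3}\leq\frac1{2\pi\theta}\int_0^1(\gamma_ay+2\eps)^2dy.
\end{equation}

\emph{Step 3: the rounding error is undetectable.} By equation~\eqref{eq:expansion}, $R^\circ$ is a function of $Q$ plus a vector $r=\sum_br_b+e'$, where $|e'_t|\leq1/n$ and
$$r_b(t)=\chi_b(\ln t)\sum_{|\xi_l|\leq\Lambda^{5/4}}z_{b,l}\,t^{i\xi_l},\qquad|z_{b,l}|\leq\delta_b.$$
We use this formula for all real $t>0$ and set $r_b=0$ elsewhere. The function $r_b$ is smooth and supported in $[\ell_b/e,\ell_be^{T+1}]$, with $|r_b|\leq n^{o(1)}\delta_b$ and $|r_b''|\leq n^{o(1)}\delta_b\ell_b^{-2}$. In $\ell^2(\Z)$, we thus have $\|r_b\|\leq n^{o(1)}\delta_b\ell_b^{1/2}$ and $\|\nabla^2r_b\|\leq n^{o(1)}\delta_b\ell_b^{-3/2}$. Plancherel's identity and H\"older's inequality give
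$$\|\nabla^\rho r_b\|\leq\|r_b\|^{1-\rho/2}\|\nabla^2r_b\|^{\rho/2}\leq n^{o(1)}\delta_b\ell_b^{1/2-\rho}=n^{-\eps+o(1)}.$$
The filter $\nabla^\rho$ is causal and bounded on $\ell^2$, so $\sum_{t=1}^n(\nabla^\rho r)_t^2$ is bounded by a deterministic sequence tending to 0.

The pair $(Q,r)$ is independent of $F$. The chain rule and Proposition~\ref{pro:fisher}, applied conditionally on $Q$, give
$$I(R^\circ;R^\circ+F)\leq\Ent(Q)+I(r;r+F\,|\,Q)\leq\Ent(Q)+o(1).$$
It remains to let $\eps\to0$ and $\theta\to\pi$ in equation~\eqref{eq:entQ}.
\end{proof}

\subsection{The lower bound}

In logarithmic time, the kernel of $R$ is a convolution kernel:
\begin{equation}\label{eq:lamperti}
(t+s)^\kappa-s^\kappa=t^Hs^{-1/\alpha}\,\cK(\ln t-\ln s),\qquad\cK(x)=e^{-Hx}\left[(1+e^x)^\kappa-1\right].
\end{equation}
Expanding $\cK$ in powers of $e^x$ at $-\infty$ and of $e^{-x}$ at $+\infty$, we see that $|\cK^{(q)}(x)|\leq C_qe^{-c|x|}$ for every $q\geq0$. We first invert this convolution on modulated Gaussian functions.

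\begin{lem}\label{lem:deconv}
For $n$ large and $0\leq\xi\leq\gamma\Lambda$, there is a smooth function $p_\xi$ such that
$$\int_\R p_\xi(x)\,\cK(x-y)\,dx=G(y)e^{i\xi y}\qquad\text{for all }y\in\R.$$
It satisfies $|p_\xi^{(q)}|\leq C_q\Lambda^{q+2}e^{\pi\xi}$ for every $q\geq0$, and $|p_\xi(x)|\leq e^{-x^2/4}$ for $|x|\geq D$.
\end{lem}

\begin{proof}
An integration by parts and Euler's beta integral give
\begin{align*}
\widehat\cK(\zeta)=\int_\R\cK(x)e^{i\zeta x}dx&=\int_0^\infty u^{-H+i\zeta-1}\left[(1+u)^\kappa-1\right]du\\
&=\frac{\Gamma(-H+i\zeta)\,\Gamma(1/\alpha-i\zeta)}{\Gamma(-\kappa)}.
\end{align*}
Hence $1/\widehat\cK$ extends to an entire function of order 1, and in particular $|1/\widehat\cK(\zeta)|\leq C\exp(|\zeta|^{5/4})$ on $\mathbb C$. For real $\zeta$, Stirling's formula gives $|1/\widehat\cK(\zeta)|\leq C(1+|\zeta|)^{\kappa+1}e^{\pi|\zeta|}$. Define
$$p_\xi(x)=\frac1{2\pi}\int_\R\frac{e^{-(\zeta-\xi)^2/2}}{\widehat\cK(\zeta)}e^{i\zeta x}d\zeta.$$
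The identity follows from Fubini's theorem, and the bounds on the derivatives follow from the estimate on the real line. For the last bound, we move the line of integration to $\zeta=\xi+u+ix$, with $u\in\R$. There, $|e^{-(\zeta-\xi)^2/2}e^{i\zeta x}|=e^{-u^2/2-x^2/2}$, so
$$|p_\xi(x)|\leq C\exp\left(-x^2/2+C\Lambda^{5/4}+C|x|^{5/4}\right).$$
We conclude with $\Lambda^{5/4}=o(D^2)$.
\end{proof}

\begin{proof}[Proof of equation~\eqref{eq:lower}]
We may assume that $\gamma_a>0$. We build a vector $\Theta$ that is not concentrated and that can be accurately estimated both from the past and from the future.

\emph{Step 1: the shared vector.} Fix $\eps\in(0,1/3)$. We now use the points $y_b=2\eps\Lambda+bT'$, for the integers $b\geq0$ such that $y_b\leq(1-\eps)\Lambda$. Let $\ell_b=e^{y_b}$, $J_b=[y_b,y_b+T]$, and $w_b=G*\indic_{J_b}$. Let $\chi_b$ be a smooth function with values in $[0,1]$, equal to 1 on the $D$-neighbourhood of $J_b$ and to 0 outside its $(D+1)$-neighbourhood, whose derivatives of each order are bounded uniformly in $b$ and $n$. The $\chi_b$ have disjoint supports.

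An index $j$ consists of a block $b$, a frequency $\xi=2\pi l/T$ with $l\geq1$ and $\pi\xi\leq\gamma_ay_b$, and a choice $\operatorname{trig}\in\{\cos,\sin\}$. There are $O(\Lambda^2)$ indices. Writing $\ell=\ell_b$, we define
$$f_j(y)=\chi_b(y)w_b(y)\operatorname{trig}(\xi y),\qquad\Phi_j(s)=s^{-1/\alpha}f_j(\ln s),$$
$$\Theta_j=\langle\Phi_j\rangle,\qquad\delta_j=n^{3\eps/\alpha}e^{\pi\xi}\ell^{-\gamma}.$$
Note that $3\eps/\alpha>\eps$ and $\delta_j\geq n^{-\gamma}$. Let $\mathcal B=\prod_j[-\delta_j,\delta_j]$. We take the order $k$ given by Proposition~\ref{pro:recons} for this $\eps$, and a smooth $\omega\geq0$, supported in $[-1,1]$, such that $\sum_{u\in\Z}\omega(\cdot-u)=1$.

\emph{Step 2: estimation from the past.} The function $s\mapsto\Phi_j(-s)$ is supported where $-s=\ell n^{o(1)}$. Multiplying it by the $\omega(\cdot-u)$ splits it into at most $\ell n^{o(1)}$ packets of size at most $n^{o(1)}\ell^{-1/\alpha}$. The Euclidean norm of these sizes is at most $n^{o(1)}\ell^{-\beta}\leq n^{o(1)}\ell^{-\gamma}$. Since $n^{2\eps}\leq\ell\leq n^{1-\eps}$, Proposition~\ref{pro:recons} provides an estimator $\widehat\Theta_j^-$ based on $\bX_{-n,0}$ such that
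\begin{equation}\label{eq:past}
\PP(|\widehat\Theta_j^--\Theta_j|>\delta_j)\leq n^{-c}.
\end{equation}

\emph{Step 3: $\Theta_j$ is almost a linear function of $(R_1,\dots,R_n)$.} Let $\psi(x)$ be the real part of $\int_{J_b}e^{i\xi y'}p_\xi(x-y')\,dy'$ if $\operatorname{trig}=\cos$, and its imaginary part otherwise. By Lemma~\ref{lem:deconv},
$$\int_\R\psi(x)\,\cK(x-y)\,dx=w_b(y)\operatorname{trig}(\xi y).$$
Outside the $D$-neighbourhood of $J_b$, both $|\psi|$ and $w_b$ are at most $T\exp(-\dist(\cdot,J_b)^2/4)$. As $|\cK(x-y)|\leq Ce^{c|x-y_b|}e^{-c|y-y_b|}$, inserting the cutoff on both sides gives
\begin{equation}\label{eq:cut}
\Big|\int_\R(\chi_b\psi)(x)\,\cK(x-y)\,dx-f_j(y)\Big|\leq\epsilon_ne^{-c|y-y_b|},
\end{equation}
with $\epsilon_n$ negligible.

Set $\varphi(t)=t^{-H-1}(\chi_b\psi)(\ln t)$ for $t>0$ and $\varphi=0$ elsewhere. This function is smooth and supported where $t=\ell n^{o(1)}$, hence inside $[1,n]$, and
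\begin{equation}\label{eq:phi}
|\varphi|\leq n^{o(1)}e^{\pi\xi}\ell^{-H-1}.
\end{equation}
For $s>0$, let $g_s(t)=\varphi(t)[(t+s)^\kappa-s^\kappa]$. By equation~\eqref{eq:lamperti},
$$g_s(t)=s^{-1/\alpha}t^{-1}(\chi_b\psi)(\ln t)\,\cK(\ln t-\ln s).$$
So $s^{1/\alpha}\int g_s$ is the integral in equation~\eqref{eq:cut} at $y=\ln s$. For every fixed $q\geq2$, Poisson's summation formula and Lemma~\ref{lem:deconv} give
$$\Big|\sum_{t\in\Z}g_s(t)-\int g_s\Big|\leq\int|g_s^{(q)}|\leq n^{o(1)}e^{\pi\xi}\ell^{-q}s^{-1/\alpha}e^{-c|\ln s-y_b|}.$$
Recall that $e^{\pi\xi}\leq n^\gamma$ and $\ell\geq n^{2\eps}$, and note that $s\mapsto s^{-1/\alpha}e^{-c|\ln s-y_b|}$ has a constant $L^\alpha$ norm. Since $q$ is arbitrary, the function $s\mapsto\sum_tg_s(t)-\Phi_j(s)$ has a negligible $L^\alpha$ norm. In other words,
\begin{equation}\label{eq:ThetaR}
\Theta_j=\sum_{t=1}^n\varphi(t)X_t-\sum_{t=1}^n\varphi(t)F_t+E_j,
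\end{equation}
where $E_j$ is stable with a negligible scale parameter.

\emph{Step 4: estimation from the future.} The first sum in equation~\eqref{eq:ThetaR} is observed. The second one is
$$\int_0^\infty\Big(\Psi(s)+\sum_t\varphi(t)v(t-s)\Big)dL(s),\qquad\Psi(s)=\sum_t\varphi(t)\tilde v(t-s).$$
Let $u_0=\lceil n^\eps\rceil+1$. For integers $u\geq u_0$, consider the packets
$$s\longmapsto\omega(s-u)\Psi(s)+\varphi(u)v(u-s).$$
They vanish for $u$ beyond some $u_1=\ell n^{o(1)}$, which also bounds the support of $\varphi$. The function $\tilde v$ and its first $k$ derivatives are bounded by $C(1+|x|)^\kappa$, and $\sum_{i=0}^{u_1}(1+i)^\kappa\leq Cu_1^\rho\ln u_1$. By equation~\eqref{eq:phi}, each packet thus has a size at most
$$C\sum_t|\varphi(t)|(1+|t-u|)^\kappa\leq n^{o(1)}e^{\pi\xi}\ell^{\rho-H-1}.$$
The Euclidean norm of these sizes is at most $n^{o(1)}e^{\pi\xi}\ell^{\rho-H-1/2}=n^{o(1)}e^{\pi\xi}\ell^{-\gamma}$. Proposition~\ref{pro:recons} gives an estimator $\widehat V$ of the sum of their integrals, based on $\bX_{1,n}$, whose error exceeds $\delta_j/3$ with probability at most $n^{-c}$.

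The part of the integrand not covered by these packets is supported in $[0,u_0]$, where it is bounded by $|\Psi|$. For $s$ in this interval and $t$ in the support of $\varphi$, we have $t-s=\ell n^{o(1)}$, so $|\Psi(s)|\leq n^{o(1)}e^{\pi\xi}\ell^{\kappa-H}$. The integral of this part is stable, with a scale parameter at most
$$n^{\eps/\alpha+o(1)}e^{\pi\xi}\ell^{-1/\alpha}\leq n^{-\eps/\alpha}\delta_j.$$
By the tail bound for stable variables, $\widehat\Theta_j^+=\sum_t\varphi(t)X_t-\widehat V$ therefore satisfies
\begin{equation}\label{eq:future}
\PP(|\widehat\Theta_j^+-\Theta_j|>\delta_j)\leq n^{-c}.
\end{equation}

\emph{Step 5: $\Theta$ is not concentrated.} Let $\Theta_j^\circ=\langle\Phi_j\rangle^\circ$. The groups of variables $\Theta_j^\circ$ attached to distinct blocks are independent. Fix a block, with $M$ indices, and let $f=\sum_j\lambda_jf_j$ for $\lambda\in\R^M$. On $J_b$, we have $\chi_b=1$ and $w_b\geq1/3$, and the trigonometric functions are orthogonal. Hence $\int_{J_b}f^2\geq T|\lambda|_\infty^2/18$, while $|f|\leq M|\lambda|_\infty$. For $|\lambda|_\infty\geq1$, equation~\eqref{eq:cflow} gives
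\begin{align*}
-\ln\E\exp\Big(i\ell^{a\beta}\sum_j\lambda_j\Theta_j^\circ\Big)&\geq ce^{-2\beta T}\int_{J_b}\min(f^2,|f|^\alpha)\\
&\geq ce^{-2\beta T}(M|\lambda|_\infty)^{\alpha-2}\int_{J_b}f^2\ \geq\ \vartheta|\lambda|_\infty^\alpha,
\end{align*}
with $\vartheta=n^{-o(1)}$. By Fourier inversion, the vector $(\ell^{a\beta}\Theta_j^\circ)_j$ of this block has a density bounded by
$$\pi^{-M}\left(1+\Gamma(1+M/\alpha)\,\vartheta^{-M/\alpha}\right)\leq e^{Mo(\Lambda)},$$
since $\ln M=O(\ln\Lambda)$. We multiply these bounds over the blocks and recall that $\Theta-\Theta^\circ$ is $\cJ_a$-measurable, while $\Theta^\circ$ is independent of $\cJ_a$. Almost surely,
\begin{equation}\label{eq:smallball}
\sup_x\PP(\Theta\in x+3\mathcal B\,|\,\cJ_a)\leq q_n,\qquad q_n=e^{o(\Lambda^3)}\prod_j\ell_b^{a\beta}\delta_j.
\end{equation}
The sum of $\gamma_ay_b-\pi\xi$ over the indices of the block $b$ is
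$$2\sum_{l\geq1}\left(\gamma_ay_b-\frac{2\pi^2l}T\right)_+=\frac{T\gamma_a^2y_b^2}{2\pi^2}+O(\Lambda).$$
The number of indices is at most $C\Lambda^2$, with $C$ independent of $\eps$. A Riemann sum thus gives
\begin{equation}\label{eq:qn}
\liminf_{n\to\infty}\frac{\ln(1/q_n)}{\Lambda^3}\geq\frac{\gamma_a^2}{2\pi^2}\int_{2\eps}^{1-\eps}y^2dy-C\eps.
\end{equation}

\emph{Step 6: from agreement to information.} We use independent auxiliary variables for all the estimators. The data-processing inequality then gives
$$I(\bX_{-n,0};\bX_{1,n}\,|\,\cJ_a)\geq I(\widehat\Theta^-;\widehat\Theta^+\,|\,\cJ_a).$$
The right-hand side is the Kullback-Leibler divergence between the joint distribution $\PP$ of the $a$-large jumps, $\widehat\Theta^-$, and $\widehat\Theta^+$, and the distribution $\mathbb Q$ under which the two estimators keep their conditional distributions given $\cJ_a$ but are conditionally independent.

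Let $\mathcal G$ be the event, determined by $\cJ_a$ and $\widehat\Theta^-$, on which
$$\PP(\Theta-\widehat\Theta^-\in\mathcal B\,|\,\cJ_a,\widehat\Theta^-)\geq\frac12,$$
and let $\mathcal A=\mathcal G\cap\{\widehat\Theta^--\widehat\Theta^+\in2\mathcal B\}$. Equations~\eqref{eq:past} and~\eqref{eq:future}, a union bound, and Markov's inequality show that $\PP(\mathcal A)\to1$. On the other hand, for every $x$, the definition of $\mathcal G$ and equation~\eqref{eq:smallball} give
$$\PP\left(\mathcal G,\ \widehat\Theta^-\in x+2\mathcal B\,\middle|\,\cJ_a\right)\leq2\PP(\Theta\in x+3\mathcal B\,|\,\cJ_a)\leq2q_n.$$
Integrating over the conditional distribution of $x=\widehat\Theta^+$, we get $\mathbb Q(\mathcal A)\leq2q_n$. Restricting the divergence to the partition $\{\mathcal A,\mathcal A^c\}$, we conclude that
$$I(\widehat\Theta^-;\widehat\Theta^+\,|\,\cJ_a)\geq\PP(\mathcal A)\ln\frac1{2q_n}-\ln2.$$
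Equation~\eqref{eq:lower} follows from equation~\eqref{eq:qn}, by letting $\eps\to0$.
\end{proof}

\end{document}
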